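# Differentially Private Minimax Learning against Arbitrary Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

In many minimax problems the maximizing player is a *critic*: a discriminator, subpopulation or test function drawn from a large class, with no concavity. Existing optimal rates under differential privacy (DP) require a concave maximization problem or finitely many groups. In this paper, we determine the optimal excess primal population risk, up to logarithmic factors, for a convex $d$-dimensional model whose loss is weighted by an arbitrary bounded critic. If the critic class has Rademacher complexity $r(t)$ on $t$ points, the rate for $d\le n\epsilon$ is
$$r(n)+\frac{d\,r(d)}{n\epsilon}.$$
The price of privacy is thus governed by the complexity of the critic at a sample size equal to the dimension of the model. We also determine the rate for larger $d$. For critics of VC dimension $k\le d$, the privacy term is $\sqrt{dk}/(n\epsilon)$, even when the critic class cannot itself be learned privately from any number of samples. The proof constructs a uniformly stable proximal map for the primal risk, using data-dependent covers and a Lipschitz filter that preserves convexity. The results concern sample complexity, and the algorithm is not computationally efficient.

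## 1 Introduction

Generative adversarial networks (GANs), subgroup fairness and adversarial moment matching all train a model $w$ against a class of functions $\mathcal H=\{h_v:v\in\mathcal V\}$ of the data. We study problems of the form
$$\min_{w\in\mathcal W}\ \sup_{v\in\mathcal V}\Big\{F(w,v):=a(w,v)+\mathbb E_{z\sim\mathcal D}\big[h_v(z)\,\ell(w;z)\big]\Big\}.\tag{1}$$
Here $\mathcal W\subset\mathbb R^d$, the known functions $a$ and $\ell$ are convex in $w$, and $h_v$ takes values in $[0,1]$. The dependence on $v$ is arbitrary. The distribution $\mathcal D$ is observed through an i.i.d. sample $S=(z_1,\dots,z_n)$, and only $w$ is released.

Yang et al. (2022) analyzed noisy stochastic gradient descent ascent (DP-SGDA) for convex-concave problems. They obtained weak primal-dual risk of order $1/\sqrt n+\sqrt{\max\{d,d_2\}\log(1/\delta)}/(n\epsilon)$, where $d_2$ is the dimension of $v$. They motivated the problem by GANs and fairness, and pointed to the primal risk as the relevant measure when only the model matters.

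In these applications the critic is rarely concave and may be nonparametric. Privatizing both players can then be impossible, since even thresholds on a line cannot be learned privately (Alon et al., 2019). The exponential mechanism of McSherry and Talwar (2007) privatizes $w$ alone and works for every critic, but it pays $d/(n\epsilon)$ however simple the critic is. This leaves open how the cost of privacy depends on the strength of the adversary. We answer this question for (1), as summarized in Table 1.

| Method | Maximizing player | Measure | Privacy term |
|---|---|---|---|
| Yang et al. (2022) | concave, dimension $d_2$ | weak primal-dual | $\sqrt{d+d_2}/(n\epsilon)$ |
| Bassily et al. (2023) | concave, dimension $d_2$ | strong primal-dual | $\sqrt{d+d_2}/(n\epsilon)$ |
| Zhou and Bassily (2024) | finitely many groups, $n$ samples each | primal | $\sqrt d/(n\epsilon)$ |
| Exponential mechanism | any critic | empirical primal | $d/(n\epsilon)$ |
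| **This paper** | **any critic** | primal | $d\,r(d)/(n\epsilon)$ |
| | VC dimension $k\le d$ | primal | $\sqrt{dk}/(n\epsilon)$ |
| | Lipschitz functions on $[0,1]^p$, $p\ge3$ | primal | $d^{1-1/p}/(n\epsilon)$ |

*Table 1: Summary of results for $d\le n\epsilon$, without logarithmic factors. The first two rows allow general convex-concave losses. The last three rows have matching lower bounds.*

Our contributions are as follows.

- We give an $(\epsilon,\delta)$-DP algorithm whose excess primal population risk is $\tilde O\big(r(n)+\sqrt{dm}\,r(m)/(n\epsilon)\big)$, where $m\approx\min\{d,(n\epsilon)^2/d\}$. It requires no smoothness, concavity or online learnability. In particular, privacy costs only logarithmic factors over $r(n)$ whenever $d\le n\epsilon^2$.
- We prove that this rate is optimal up to logarithmic factors for every complexity profile $r$.
- We construct a uniformly stable approximate proximal map for the primal empirical risk. This is the main technical step.

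### 1.1 Motivating Examples

**Subgroup fairness.** Let $h_v$ be the indicator of a subpopulation, such as an income bracket or a halfspace. Let $\ell(w;z)$ be the loss of $w$ minus that of a fixed baseline. With $a=0$, problem (1) minimizes the largest size-weighted harm to any of infinitely many overlapping groups.

**Generative adversarial training.** Let $q_w$ be a mixture of fixed public generators with weights $w$. Take $\ell\equiv1$ and $a(w,v)=-\mathbb E_{q_w}[h_v]$. The primal risk is then the integral probability metric between $\mathcal D$ and $q_w$ induced by $\mathcal H$. Lipschitz critics give the Wasserstein distance.

**Conditional moment restrictions.** For bounded data, objectives such as $\mathbb E[g_v(z)(y-\langle w,x\rangle)-g_v(z)^2]$ with $|g_v|\le1$ are sums of a constant number of terms of the form in (1). Such a sum reduces to (1), up to constants, by giving each record an independent random label that selects one term.

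### 1.2 Related Work

**Private minimax optimization.** Optimal weak primal-dual rates for convex-concave problems are due to Boob and Guzmán (2021), Yang et al. (2022) and Zhang et al. (2022). Bassily et al. (2023) obtained the strong gap, and González et al. (2024) treated polyhedral domains. The closest work is Zhou and Bassily (2024). They combine an entropy regularizer over finitely many groups with the phased output perturbation of Feldman et al. (2020). Our outer loop is the same phased scheme, and its population analysis borrows from Bassily et al. (2023) the device of bounding the risk of the expected iterate. What is new is a stable subproblem solver for critics that have no finite data-independent cover.

**Privacy and VC classes.** Bousquet et al. (2020) showed that privately fooling a discriminator class with an unrestricted generator requires finite Littlestone dimension. Our result shows that this obstruction disappears when one competes with a finite-dimensional convex family of generators. Dagan and Feldman (2020) obtain stable predictions for VC classes from exponential weights over a cover built on a random subsample. We start from their idea and apply it at all scales, as in the chained forecaster of Cesa-Bianchi and Lugosi (1999).

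**Lipschitz filters and Gibbs measures.** Jha and Raskhodnikova (2013) introduced Lipschitz filters for privacy. Linder et al. (2025) stabilize a real-valued function by evaluating it on subsets of the data. Our filter also uses subsets, but its values are convex functions, and it must preserve the stability of their minimizers. Our use of regularized Gibbs measures follows Gopi et al. (2022). Their analysis needs neighboring objectives to differ by a function with a small Lipschitz constant, which fails for the primal risk.

## 2 Problem Formulation

### 2.1 Assumptions and Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $[n]=\{1,\dots,n\}$. Throughout, $n\ge3$, $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. We take $\mathcal V$ to be countable, only to avoid questions of measurability.

**Assumption 1 (A1).** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter at most $1$. Each $\ell(\cdot\,;z)$ is convex and $1$-Lipschitz, with $|\ell|\le1$. Each $a(\cdot,v)$ is convex and $\Lambda$-Lipschitz for some $\Lambda\ge1$, and $\sup_v a(w,v)<\infty$.

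Our bounds depend on $\Lambda$ only logarithmically.

**Definition 1.** A *profile* is a non-increasing function $r:\mathbb N\to(0,1]$ such that $r(1)=1$ and $\sqrt t\,r(t)$ is non-decreasing.

**Assumption 2 (A2).** Each $h_v$ maps the data space $\mathcal Z$ to $[0,1]$. For a profile $r$, all $t$ and all $z_1,\dots,z_t$,
$$\mathbb E_\sigma\sup_{v}\frac1t\sum_{i=1}^t\sigma_ih_v(z_i)\le r(t),$$
where the $\sigma_i$ are independent uniform signs.

A class of VC dimension $k$ has profile $\min\{1,C\sqrt{k/t}\}$. The $1$-Lipschitz functions from $[0,1]^p$ to $[0,1]$, with $p\ge3$, have profile $\min\{1,C_pt^{-1/p}\}$.

A *$\gamma$-cover on a set of points* is a set $\mathcal C\subset\mathcal V$ such that every $v$ has some $b\in\mathcal C$ with $|h_v-h_b|\le\gamma$ at all these points. Let $\mathcal N_n(\gamma)$ be the size of a smallest $\gamma$-cover, maximized over all choices of $n$ points. For $j\ge0$ and $\tau\in(0,1)$ put
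$$\gamma_j=2^{-j},\qquad k_j=\log\big(n\,\mathcal N_n(\gamma_j/32)\big),\qquad M_n(\tau)=\max_{j:\ \gamma_j>\tau}\gamma_j\sqrt{\min\{k_j,d\}}.$$
Note that $k_j\ge1$ and $M_n(\tau)\ge1$. Lemma 4 shows that $M_n(\tau)$ is at most $\sqrt d\,r(d)$ up to a logarithmic factor.

### 2.2 The Algorithm

Two datasets are *neighbors* if they differ in one record.

**Definition 2.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all neighbors $S,S'$ and all events $O$.

Put $N=n\epsilon/\sqrt{\log(2/\delta)}$ and assume $d\le N^2$. Define
$$m=\min\{d,\lfloor N^2/d\rfloor\},\qquad \alpha_{\rm priv}=\frac{\sqrt{dm}\;r(m)}{N},\qquad K=\lceil2\log_2(\Lambda n)\rceil,\qquad \nu=\frac{\sqrt{2K\log(2/\delta)}}{\epsilon}.$$
The algorithm has two modes.

- In the *empirical mode*, $n_0=n$, $S_1=\dots=S_K=S$ and $\alpha=\alpha_{\rm priv}$.
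- In the *population mode*, $S_1,\dots,S_K$ are disjoint batches of size $n_0=\lfloor n/K\rfloor$, and $\alpha=r(n)+\alpha_{\rm priv}$.

It uses the map $\theta_{\tau,\lambda,c}$ of Theorem 1 and the absolute constant $C_1$ of Lemma 4.

> **Algorithm 1 (Phased stable proximal method)**
>
> 1. Set $\tau=6C_1K^{3/2}\alpha\log n$. If $\tau\ge1$, output a minimizer of $\sup_va(\cdot,v)$ and stop.
> 2. Fix any $w_0\in\mathcal W$. For $t=1,\dots,K$, set
> $$\lambda_t=2^t\tau,\qquad s_t=\frac{48\,M_{n_0}(\tau)\log n_0}{n_0\sqrt{\tau\lambda_t}},\qquad \theta_t=\theta_{\tau,\lambda_t,w_{t-1}}(S_t),\qquad w_t=\Pi_{\mathcal W}(\theta_t+\xi_t).$$
> Here $\xi_t$ is a fresh centered Gaussian vector with covariance $\nu^2s_t^2I_d$, and $\Pi_{\mathcal W}$ is the Euclidean projection.
> 3. Output $w_K$.

### 2.3 Measures of Utility

Let $F_S(w,v)=a(w,v)+\frac1{|S|}\sum_{z\in S}h_v(z)\ell(w;z)$.

**Definition 3 (Primal risk).** The primal population risk is $R(w)=\sup_vF(w,v)$ and the primal empirical risk is $R_S(w)=\sup_vF_S(w,v)$. The corresponding excess risks of an output $\hat w$ are $\mathbb E[R(\hat w)]-\min R$ and $\mathbb E[R_S(\hat w)]-\min R_S$.

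Both $R$ and $R_S$ are convex and $(\Lambda+1)$-Lipschitz.

## 3 Main Results

### 3.1 Upper Bounds

Changing one record can switch the best critic and thereby change the subgradients of $R_S$ by a constant. The exact proximal map of $R_S$ can therefore have sensitivity of order $n^{-1/2}$. Our first theorem gives an approximate proximal map whose sensitivity scales as $1/n$.

**Theorem 1 (Stable proximal map).** *Let (A1) hold, and let each $h_v$ take values in $[0,1]$. Suppose $\tau\in(0,1)$ satisfies $\tau\ge M_n(\tau)\sqrt d/n$. For every $\lambda>0$ and $c\in\mathcal W$ there is a deterministic map $\theta=\theta_{\tau,\lambda,c}:\mathcal Z^n\to\mathcal W$ with the following properties.*

*a) For all $S$ and all $u\in\mathcal W$,*
$$R_S(\theta(S))\le R_S(u)+\tfrac\lambda2\|u-c\|^2+52\,\tau\log^2n.$$

*b) For all neighbors $S,S'$,*
$$\|\theta(S)-\theta(S')\|\le\frac{48\,M_n(\tau)\log n}{n\sqrt{\tau\lambda}}.$$

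The proof is in Appendices A and B. We describe its idea for a class of VC dimension $k$, ignoring logarithms.

A subsample $T$ of size $k/\tau$ yields a cover of size $e^{k}$ that is accurate to $\tau$. Replacing the supremum by a soft maximum over this cover makes the solution stable to records outside $T$. However, a record falls in $T$ with probability $k/(\tau n)$, and it can then change the objective by $\tau$. After averaging over $T$, this gives a sensitivity proportional to $k$, whereas we need $\sqrt k$.

Our filter forces each record of $T$ to change the objective by only $\tau/k$, which recovers the missing factor $\sqrt k$. It takes soft maxima over subsets of $T$, once before and once after Fenchel conjugation. Stability to the other records survives because we express it by an inequality that is invariant under conjugation.

**Theorem 2 (Privacy and utility).** *Let (A1) and (A2) hold. Algorithm 1 is $(\epsilon,\delta)$-DP in both modes. For an absolute constant $C$, its output $\hat w$ satisfies the following.*

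*a) In the empirical mode, for every $S$,*
$$\mathbb E[R_S(\hat w)]-\min R_S\le C\log^6(\Lambda n)\,\frac{\sqrt{dm}\;r(m)}{N}.$$

*b) In the population mode, for every $\mathcal D$,*
$$\mathbb E[R(\hat w)]-\min R\le C\log^6(\Lambda n)\Big(r(n)+\frac{\sqrt{dm}\;r(m)}{N}\Big).$$

The proof is in Appendix C.

**Remark 1.** If $d\le N$, the privacy term is $d\,r(d)/N$. It ranges from $\sqrt d/N$, the cost of private convex minimization (Bassily et al., 2019), to $d/N$. For VC dimension $k$ it is $O(\sqrt{d\min\{d,k\}}/N)$. For $r(t)=t^{-1/p}$ with $p\ge2$, it is of order $d^{1-1/p}/N$ when $d\le N$, and $(d/N^2)^{1/p}$ when $d>N$.

**Remark 2.** Since $m\le N\le n$, we have $\sqrt m\,r(m)\le\sqrt n\,r(n)$. The rate in Part b) is therefore at most $r(n)\big(1+\sqrt{d\log(2/\delta)/n}\,/\epsilon\big)$, up to the logarithmic prefactor. So privacy is nearly free for $d\le n\epsilon^2$, whatever the critic. This is the same threshold as for convex minimization.

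**Remark 3.** It is essential that the critic is not released. Take $a=0$ and $\ell\equiv1$, and let $h_v(x,y)$ indicate that the threshold $v\in\mathbb Q$ gives $x$ the label $y$. The duality gap of $(w,v)$ is then the excess classification error of $v$. By Alon et al. (2019), no algorithm with $\epsilon=0.1$ and $\delta=o(1/(n^2\log n))$ makes it vanish uniformly over distributions. Yet this class has VC dimension $1$, and Theorem 2 applies to it for all $a$ and $\ell$ satisfying (A1).

### 3.2 Lower Bounds

Call a problem *$\rho$-hard* if every $(\epsilon,\delta)$-DP algorithm using $n$ samples has excess primal population risk at least $\rho$ for some $\mathcal D$. A class *$\gamma$-shatters* $x_1,\dots,x_k$ if there are levels $y_1,\dots,y_k$ such that every sign pattern $\sigma$ has some $v$ with $\sigma_j(h_v(x_j)-y_j)\ge\gamma$ for all $j$.

**Theorem 3.** *Let $\delta\le1/(24n)$. There is an absolute constant $c_0>0$ such that the following hold. All the problems below satisfy (A1) with $\Lambda\le2\sqrt d$.*

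*a) Let $r$ be any profile, $d\le(n\epsilon)^2$ and $m'=\min\{d,\lfloor(n\epsilon)^2/d\rfloor\}$. Some problem satisfying (A2) is $\rho$-hard with*
$$\rho=c_0\max\Big\{\frac{r(n)}{\sqrt{\log n}},\ \frac{\sqrt{dm'}\;r(m')}{n\epsilon\sqrt{\log(4d)}}\Big\}.$$

*b) Let $\log_2(2d)\le k\le d$. Some problem with a binary critic class of VC dimension at most $k$ is $\rho$-hard with $\rho=c_0\min\{1,\sqrt{dk/\log(2d)}/(n\epsilon)\}$.*

*c) Let $\mathcal H$ be any class that $\gamma$-shatters $k\le d$ points. Some problem with critic class $\mathcal H$, on records that carry one extra bit, is $\rho$-hard with $\rho=\frac{\gamma}{12}\min\{1,k/(n\epsilon)\}$.*

The proof is in Appendix D.

**Remark 4.** Since $m\le m'$, Part a) matches Theorem 2b) up to a factor polylogarithmic in $n$, $d$ and $1/\delta$. This is optimality in the worst case over classes with a given profile. Part c) applies to individual classes. For example, Lipschitz critics on $[0,1]^p$ shatter $d$ points at a scale of order $d^{-1/p}$. The term $d^{1-1/p}/(n\epsilon)$ is therefore necessary for that class itself when $d\le n\epsilon$.

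## 4 Conclusion

We have determined, up to logarithmic factors, the optimal private primal risk of a convex model trained against an arbitrary critic. The rate depends on the ordinary Rademacher complexity of the critic, and the critic need not be privately learnable.

Several questions remain open. Our proximal map sums over exponentially many subsets, and we do not know an efficient version, even with an optimization oracle for the critic. Our proof also uses that the loss is linear in the critic's output and convex in $w$. Removing convexity would extend the result to neural generators.

# Appendix

## A Tools for Convex Functions

Let $\mathcal U$ be the set of bounded, lower semicontinuous, convex functions on $\mathcal W$. For $U\in\mathcal U$ and $p\in\mathbb R^d$, let $U^*(p)=\sup_{w\in\mathcal W}\{\langle p,w\rangle-U(w)\}$. This function is within a bounded distance of the support function of $\mathcal W$.

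Conversely, if $Y:\mathbb R^d\to\mathbb R$ is within a bounded distance of that support function, then $Y^*(w)=\sup_p\{\langle p,w\rangle-Y(p)\}$ defines an element of $\mathcal U$. Both conjugations reverse order and do not increase supremum distances. By the Fenchel–Moreau theorem, $U^{**}=U$ for $U\in\mathcal U$.

### A.1 Compatible Pairs

**Definition 4.** Two real functions $U,U'$ on a convex set are *$(\kappa,\Delta)$-compatible* if $\|U-U'\|_\infty\le\Delta$ and
$$U(x)+U'(y)\ \ge\ U\big(\tfrac{x+y}2\big)+U'\big(\tfrac{x+y}2\big)-\kappa\qquad\text{for all }x,y.$$

When two compatible pairs are added, their parameters add.

**Lemma 1.**

*a) Convex functions $U,U'$ with $\|U-U'\|_\infty\le\Delta$ are $(\Delta,\Delta)$-compatible.*

*b) If in addition $U-U'$ is $\Delta$-Lipschitz and $Q=\frac\tau2\|\cdot-c\|^2$, then $U+Q$ and $U'+Q$ are $(\frac{\Delta^2}{4\tau},\Delta)$-compatible.*

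*c) Both conjugations preserve $(\kappa,\Delta)$-compatibility.*

*d) Let finitely many pairs $U_i,U_i'$ be $(\kappa,\Delta)$-compatible, and let $\omega_i,\beta>0$. Then the soft maxima $U=\frac1\beta\log\sum_i\omega_ie^{\beta U_i}$ and $U'=\frac1\beta\log\sum_i\omega_ie^{\beta U'_i}$ are $(\kappa+\beta\Delta^2/4,\Delta)$-compatible.*

*Proof.* Write $\bar x=(x+y)/2$ and $D=U'-U$.

a), b) Convexity of $(U+U')/2$ gives
$$U(x)+U'(y)\ge U(\bar x)+U'(\bar x)+\tfrac12\big(D(y)-D(x)\big).$$
This proves a). For b), note that $Q(x)+Q(y)-2Q(\bar x)=\frac\tau4\|x-y\|^2$ and that $\frac\tau4\|x-y\|^2-\frac\Delta2\|x-y\|\ge-\frac{\Delta^2}{4\tau}$.

c) Let $\bar p=(p+q)/2$. For all $x,y$,
$$\langle\bar p,x\rangle-U(x)+\langle\bar p,y\rangle-U'(y)\le\langle p+q,\bar x\rangle-U(\bar x)-U'(\bar x)+\kappa\le U^*(p)+U'^*(q)+\kappa.$$
Take the supremum over $x,y$. The same computation applies to the other conjugation.

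d) Clearly $\|U-U'\|_\infty\le\Delta$. Let
$$\psi(t)=\log\sum_i\omega_i\exp\big(\beta(1-t)U_i(\bar x)+\beta tU_i'(\bar x)\big).$$
The Cauchy–Schwarz inequality and compatibility give
$$U(x)+U'(y)\ge\frac2\beta\log\sum_i\omega_ie^{\beta(U_i(x)+U'_i(y))/2}\ge\frac2\beta\,\psi(1/2)-\kappa.$$
Now $\psi''$ is the variance of a random variable bounded by $\beta\Delta$ in absolute value. Hence $2\psi(1/2)\ge\psi(0)+\psi(1)-\beta^2\Delta^2/4$. Since $\psi(0)=\beta U(\bar x)$ and $\psi(1)=\beta U'(\bar x)$, the claim follows. ∎

### A.2 Means of Gibbs Measures

Fix $\tau,\lambda>0$ and $c\in\mathcal W$, and put $\zeta=d/\tau$. For $U\in\mathcal U$ let $\Psi_U=U+\frac\lambda2\|\cdot-c\|^2$. Let $P_U$ be the probability density on $\mathcal W$ proportional to $e^{-\zeta\Psi_U}$, and let $\bar w(U)\in\mathcal W$ be its mean.

**Lemma 2.** *Let $U,U'\in\mathcal U$.*

*a) $\Psi_U(\bar w(U))\le\Psi_U(u)+\tau$ for all $u\in\mathcal W$.*

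*b) If $U,U'$ are $(\kappa,\Delta)$-compatible, then*
$$\|\bar w(U)-\bar w(U')\|\le\min\Big\{2\sqrt{\kappa/\lambda},\ \Delta\sqrt{d/(\tau\lambda)}\Big\}.$$

*Proof.* a) This bound is known (de Klerk and Laurent, 2018), and we recall a short proof. Set $\Psi_U=+\infty$ outside $\mathcal W$. Then
$$t^d\int e^{-t(\Psi_U(w)-\Psi_U(u))}\,dw=\int e^{-t(\Psi_U(u+y/t)-\Psi_U(u))}\,dy,$$
and the right side is non-decreasing in $t$ by convexity. The logarithmic derivative at $t=\zeta$ gives $\mathbb E_{P_U}\Psi_U\le\Psi_U(u)+d/\zeta$. Now apply Jensen's inequality.

b) Let $B=-\log\int\sqrt{P_UP_{U'}}$. Let $P=e^B\sqrt{P_UP_{U'}}$, which is a density, and let $\bar w_P$ be its mean. Then $\mathrm{KL}(P\|P_U)+\mathrm{KL}(P\|P_{U'})=2B$.

The density $P_U$ and all its exponential tilts are $\zeta\lambda$-strongly log-concave. They therefore have covariance at most $I_d/(\zeta\lambda)$ (Brascamp and Lieb, 1976). It follows that
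$$\log\mathbb E_{P_U}e^{\langle p,\,w-\bar w(U)\rangle}\le\frac{\|p\|^2}{2\zeta\lambda}\qquad\text{for all }p.$$
The Donsker–Varadhan inequality then gives $\|\bar w_P-\bar w(U)\|^2\le2\,\mathrm{KL}(P\|P_U)/(\zeta\lambda)$, and likewise for $U'$. Hence
$$\|\bar w(U)-\bar w(U')\|^2\le\frac{8B}{\zeta\lambda}.\tag{2}$$

Let $\phi=e^{-\zeta\Psi_U}$ and $\phi'=e^{-\zeta\Psi_{U'}}$. Compatibility and the convexity of the quadratic term give
$$\sqrt{\phi(x)\phi'(y)}\le e^{\zeta\kappa/2}\sqrt{\phi\phi'}\,\big(\tfrac{x+y}2\big).$$
By the Prékopa–Leindler inequality, $\sqrt{\int\phi\int\phi'}\le e^{\zeta\kappa/2}\int\sqrt{\phi\phi'}$. That is, $B\le\zeta\kappa/2$.

Also, $\psi(t)=\log\int_{\mathcal W}\phi^{1-t}\phi'^{\,t}$ satisfies $\psi''\le\zeta^2\Delta^2$. Thus $B=\frac12(\psi(0)+\psi(1))-\psi(\frac12)\le\zeta^2\Delta^2/8$. Substituting the two bounds on $B$ into (2) proves b). ∎

### A.3 A Lipschitz Filter That Preserves Convexity

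Fix $\beta>0$ and put $L=2\log n/\beta$. For a family of functions $(U_A)_{A\subset[n]}$, define a new family by
$$(\Gamma U)_T=\frac1\beta\log\sum_{A\subset T}n^{-2|T\setminus A|}\,e^{\beta U_A},\qquad T\subset[n].$$
For a family in $\mathcal U$, define the *filtered family* $\widehat U$ by
$$X=\Gamma U,\qquad Y=\Gamma(X^*),\qquad\widehat U=Y^*,$$
where conjugation acts on each member. Then $\widehat U_T\in\mathcal U$. It depends only on $(U_A)_{A\subset T}$, and it changes by at most $\eta$ in supremum norm if each of these functions does.

**Lemma 3.**

*a) For every family, every $T$ and every $i\in[n]$, we have $\|\widehat U_{T\cup\{i\}}-\widehat U_T\|_\infty\le2L$.*

*b) Suppose $G\in\mathcal U$ and $\|U_A-G\|_\infty\le\eta+\frac L2|T\setminus A|$ for all $A\subset T$. Then $\|\widehat U_T-G\|_\infty\le\eta+2/\beta$.*

*c) If $U_A,U'_A$ are $(\kappa,\Delta)$-compatible for all $A\subset T$, then $\widehat U_T,\widehat U'_T$ are $(\kappa+\beta\Delta^2/2,\Delta)$-compatible.*

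*Proof.* a) Assume $i\notin T$ and let $A\subset T$. Keeping only the subsets that omit $i$ shows $X_{A\cup\{i\}}\ge X_A-L$. Hence $X^*_{A\cup\{i\}}\le X_A^*+L$. Therefore
$$e^{\beta Y_{T\cup\{i\}}}=\sum_{A\subset T}n^{-2|T\setminus A|}\Big(n^{-2}e^{\beta X_A^*}+e^{\beta X^*_{A\cup\{i\}}}\Big)$$
lies between $n^{-2}e^{\beta Y_T}$ and $(n^{-2}+n^2)e^{\beta Y_T}$. Thus $\|Y_{T\cup\{i\}}-Y_T\|_\infty\le2L$, and conjugation preserves this bound.

b) Let $A\subset T$. We have $X_A\ge U_A$. Since $e^{\beta L/2}=n$, we also have
$$X_A\le G+\eta+\frac L2|T\setminus A|+\frac1\beta\log\sum_{A'\subset A}n^{-|A\setminus A'|}.$$
The sum equals $(1+1/n)^{|A|}\le e$. So $X$ satisfies the hypothesis with $\eta+1/\beta$ in place of $\eta$, and so does $X^*$ with $G^*$ in place of $G$. Repeating the argument gives $\|Y_T-G^*\|_\infty\le\eta+2/\beta$. Conjugate and use $G^{**}=G$.

c) Apply Lemma 1d) and Lemma 1c), twice each. ∎

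## B Proof of Theorem 1

### B.1 Construction

Write $M=M_n(\tau)$. Let $J$ be the first $j\ge0$ with $k_j>d$ or $\gamma_j\le\tau$. Since $\tau\ge1/n$, we have $J+1\le\log_2n+2\le4\log n$.

For $j<J$ we have $k_j\le d$ and $\gamma_j\sqrt{k_j}\le M$. For these $j$ put
$$\beta_j=\frac{k_j}{\tau},\qquad L_j=\frac{2\tau\log n}{k_j},\qquad p_j=\frac{\gamma_jk_j}{\tau n\log n}\le\frac{M\sqrt d}{\tau n}\le1.$$
Let $\mathbf T=(T_0,\dots,T_{J-1})$ be independent random subsets of $[n]$, where $T_j$ contains each index independently with probability $p_j$. Write $[x]_\gamma=\min\{\max\{x,0\},\gamma\}$ and $Q=\frac\tau2\|\cdot-c\|^2$, so that $0\le Q\le\tau/2$ on $\mathcal W$.

**Nodes.** A *node at level $j$* is a pair $(\mathcal B,g)$ with $\emptyset\ne\mathcal B\subset\mathcal V$ and $g:\mathcal Z\to[0,1-\gamma_j]$. Its *target* is
$$G_j^{\mathcal B,g}(w)=\sup_{v\in\mathcal B}\Big\{a(w,v)+\frac1n\sum_{i=1}^n[h_v(z_i)-g(z_i)]_{\gamma_j}\,\ell(w;z_i)\Big\}.$$
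This function is in $\mathcal U$ because the weights are nonnegative. The root is the level-$0$ node $(\mathcal V,0)$, and its target is $R_S$.

**Children.** Let $j<J$ and $A\subset[n]$. Let $\mathcal C_A$ be a smallest $(\gamma_j/8)$-cover on $(z_i)_{i\in A}$, and assign to each $v$ an element $b(v)\in\mathcal C_A$ that covers it. Ties are broken by fixed enumerations, so these choices depend on $S$ only through $(z_i)_{i\in A}$. Note that $\log|\mathcal C_A|\le k_j$.

The *$A$-children* of $(\mathcal B,g)$ are the level-$(j+1)$ nodes $(\mathcal B_b,g_b)$ given by
$$\mathcal B_b=\{v\in\mathcal B:b(v)=b\},\qquad g_b=g+[h_b-\gamma_j/4-g]_{\gamma_j/2},$$
for those $b\in\mathcal C_A$ with $\mathcal B_b\neq\emptyset$.

**Values.** We assign to each node a function $\Phi_j^{\mathcal B,g}\in\mathcal U$, starting from level $J$.

- If $\gamma_J\le\tau$, put $\Phi_J^{\mathcal B,g}=\sup_{v\in\mathcal B}a(\cdot,v)$.
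- If $\gamma_J>\tau$, put $\Phi_J^{\mathcal B,g}=G_J^{\mathcal B,g}$. In this case $k_J>d$, so $\gamma_J\sqrt d\le M$.

For $j<J$ and $A\subset[n]$, define
$$I_b=\frac1n\sum_{i=1}^n(g_b-g)(z_i)\,\ell(\cdot\,;z_i),\qquad U_A=\frac1{\beta_j}\log\sum_{b}\exp\Big(\beta_j\big(I_b+Q+\Phi_{j+1}^{\mathcal B_b,g_b}\big)\Big),\tag{3}$$
where $b$ runs over the $A$-children. Each $I_b$ is convex because $g_b\ge g$. Set $\Phi_j^{\mathcal B,g}=\widehat U_{T_j}$, using the filter with parameter $\beta_j$. The family $(U_A)$ does not depend on $T_0,\dots,T_j$.

Let $\Phi_{S,\mathbf T}$ be the value of the root. With $\bar w$ as in Appendix A.2, define
$$\theta(S)=\mathbb E_{\mathbf T}\big[\bar w(\Phi_{S,\mathbf T})\big].$$
This is a deterministic function of $S$.

### B.2 Estimation of the Approximation Error

Fix $j<J$ and write $\gamma=\gamma_j$.

**Step 1: one level of the decomposition.** At every point of $\mathcal Z$,
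$$\Big|[h_v-g]_{\gamma}-(g_b-g)-[h_v-g_b]_{\gamma/2}\Big|\le\frac\gamma2\,\mathbb 1\big\{|h_v-h_b|>\gamma/4\big\}.\tag{4}$$
To see this, note that the left side is the distance between the projections of $h_v$ onto $[g,g+\gamma]$ and onto its subinterval $[g_b,g_b+\gamma/2]$. This distance is at most $\gamma/2$.

Now suppose $|h_v-h_b|\le\gamma/4$. Then $h_v\in[x,x+\gamma/2]$, where $x=h_b-\gamma/4$. The projections agree in each of three cases.

- If $g\le x\le g+\gamma/2$, then $g_b=x$ and both equal $h_v$.
- If $x<g$, then $g_b=g$ and both equal $\max\{h_v,g\}$.
- If $x>g+\gamma/2$, then $g_b=g+\gamma/2$ and both equal $\min\{h_v,g+\gamma\}$.

**Step 2: the subsample detects disagreement.** Let $\mathcal E_j$ be the event that, for all $v,v'\in\mathcal V$,
$$\#\big\{i\in[n]:|h_v-h_{v'}|(z_i)>\tfrac\gamma4\big\}\le\frac2{p_j}\Big(\#\big\{i\in T_j:|h_v-h_{v'}|(z_i)>\tfrac\gamma8\big\}+2k_j\Big).$$
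We claim that $\mathbb P(\mathcal E_j)\ge1-n^{-2}$.

Take a smallest $(\gamma/32)$-cover on $S$. For two of its elements $b,b'$, let $D=\{i:|h_b-h_{b'}|(z_i)>3\gamma/16\}$. Then
$$\mathbb Ee^{-|T_j\cap D|}=\big(1-p_j(1-e^{-1})\big)^{|D|}\le e^{-p_j|D|/2}.$$
By Markov's inequality, $p_j|D|/2\le|T_j\cap D|+2k_j$ except with probability $e^{-2k_j}$. A union bound over pairs has failure probability at most $\mathcal N_n(\gamma/32)^2e^{-2k_j}=n^{-2}$.

If $b,b'$ cover $v,v'$, then $D$ contains every $i$ with $|h_v-h_{v'}|(z_i)>\gamma/4$. Moreover, every $i\in D$ has $|h_v-h_{v'}|(z_i)>\gamma/8$. The claim follows.

**Step 3: induction over levels.** Let $e_j$ be the supremum of $\|\Phi_j^{\mathcal B,g}-G_j^{\mathcal B,g}\|_\infty$ over the nodes at level $j$. By construction $e_J\le\tau$.

The soft maximum in (3) is within $k_j/\beta_j=\tau$ of the maximum. Together with (4) and $0\le Q\le\tau/2$, this gives
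$$\|U_A-G_j^{\mathcal B,g}\|_\infty\le e_{j+1}+\frac{3\tau}2+\frac{\gamma}{2n}\max_v\#\big\{i:|h_v-h_{b(v)}|(z_i)>\tfrac\gamma4\big\}.$$
The last term is always at most $1/2$.

Let $A\subset T_j$. The functions $h_v$ and $h_{b(v)}$ are within $\gamma/8$ at the points indexed by $A$. On $\mathcal E_j$, the last term is therefore at most
$$\frac{\gamma}{np_j}\big(|T_j\setminus A|+2k_j\big)=\frac{L_j}2|T_j\setminus A|+2\tau\log n.$$
Lemma 3b) yields
$$e_j\le e_{j+1}+\frac{3\tau}2+2\tau\log n+\frac{2\tau}{k_j}+\frac12\mathbb 1\{\mathcal E_j\text{ fails}\}.$$
Since $n^{-2}\le\tau$ and $\log n\ge1$, we obtain
$$\mathbb E_{\mathbf T}\|\Phi_{S,\mathbf T}-R_S\|_\infty\le6(J+1)\tau\log n\le24\,\tau\log^2n.$$

By Lemma 2a), for every $\mathbf T$ and every $u\in\mathcal W$,
$$R_S(\bar w(\Phi_{S,\mathbf T}))\le R_S(u)+\tfrac\lambda2\|u-c\|^2+\tau+2\|\Phi_{S,\mathbf T}-R_S\|_\infty.$$
Averaging over $\mathbf T$ and using the convexity of $R_S$ proves Theorem 1a).

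### B.3 Estimation of the Sensitivity

Let $S,S'$ differ at index $i$, and put $s=M/(n\sqrt{\tau\lambda})$. Let $\mathbf T^-$ be $\mathbf T$ with $i$ deleted from every $T_j$.

**Step 1: removing $i$ from the subsamples.** By Lemma 3a), deleting $i$ from $T_j$ changes each value at level $j$ by at most $2L_j$. The operations between level $j$ and the root do not increase supremum distances. Hence
$$\|\Phi_{S,\mathbf T}-\Phi_{S,\mathbf T^-}\|_\infty\le\sum_{j<J}2L_j\,\mathbb 1\{i\in T_j\}.$$
Lemma 1a), the first bound in Lemma 2b) and the subadditivity of the square root give
$$\mathbb E_{\mathbf T}\big\|\bar w(\Phi_{S,\mathbf T})-\bar w(\Phi_{S,\mathbf T^-})\big\|\le\sum_{j<J}2p_j\sqrt{\frac{2L_j}\lambda}=\sum_{j<J}\frac{4\gamma_j\sqrt{k_j}}{n\sqrt{\tau\lambda\log n}}\le4Js.\tag{5}$$
The same bound holds for $S'$.

**Step 2: removing $i$ from level $J$.** Fix $\mathbf T^-$. Every set $A$ that enters the root value omits $i$. So $S$ and $S'$ use the same covers and the same nodes.

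Modify both constructions by deleting the $i$-th summand from each value at level $J$. Call the resulting root values $\Phi^\circ_S$ and $\Phi^\circ_{S'}$. If $\gamma_J\le\tau$, nothing changes. Otherwise each root value changes by at most $\gamma_J/n$, and $\gamma_J\sqrt d\le M$. In both cases the second bound in Lemma 2b) gives
$$\|\bar w(\Phi_{S,\mathbf T^-})-\bar w(\Phi^\circ_S)\|\le s,\tag{6}$$
and likewise for $S'$.

**Step 3: compatibility.** We claim that the two modified values of each node at level $j$ are $(\kappa_j,2\gamma_j/n)$-compatible, where
$$\kappa_j=\frac{4(J-j)M^2}{\tau n^2}.$$
At level $J$ the two values are the same convex function, so the claim holds.

Let $j<J$ and assume the claim at level $j+1$. Since $0\le g_b-g\le\gamma_j/2$, the two versions of $I_b$ differ by a function whose supremum norm and Lipschitz constant are at most $\gamma_j/n$. By Lemma 1b) and the induction hypothesis, the two versions of $I_b+Q+\Phi_{j+1}^{\mathcal B_b,g_b}$ are
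$$\Big(\kappa_{j+1}+\frac{\gamma_j^2}{4\tau n^2},\ \frac{2\gamma_j}n\Big)\text{-compatible}.$$
By Lemma 1d) and Lemma 3c), the soft maximum in (3) and the filter together increase the first parameter by
$$\frac34\beta_j\Big(\frac{2\gamma_j}n\Big)^2=\frac{3k_j\gamma_j^2}{\tau n^2}\le\frac{3M^2}{\tau n^2}.$$
As $\gamma_j\le M$, the claim follows. Lemma 2b) now gives
$$\|\bar w(\Phi_S^\circ)-\bar w(\Phi^\circ_{S'})\|\le2\sqrt{\kappa_0/\lambda}=4\sqrt J\,s.\tag{7}$$

Combining (5), (6) and (7),
$$\|\theta(S)-\theta(S')\|\le(8J+2+4\sqrt J)\,s\le12(J+1)\,s\le48\,s\log n.$$
This proves Theorem 1b). ∎

## C Proof of Theorem 2

### C.1 From Covering Numbers to Rademacher Complexity

**Lemma 4.** *There is an absolute constant $C_1\ge1$ with the following property. Let (A2) hold and $\tau\in(0,1)$. If either $t=d$ or $\tau\ge C_1r(t)$, then*
$$M_n(\tau)\le C_1\log(n/\tau)\,\sqrt t\,r(t).$$

*Proof.* Let $\mathrm{fat}(\gamma)$ be the largest number of points that $\mathcal H$ can $\gamma$-shatter. Suppose $1\le k\le t$ points are $\gamma$-shattered. Form a sample of size $t$ that contains each of them $q=\lfloor t/k\rfloor\ge t/(2k)$ times. Any further points can only increase the expected supremum of the signed sum. Khintchine's inequality gives
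$$t\,r(t)\ge\gamma k\,\mathbb E|\sigma_1+\dots+\sigma_q|\ge\gamma k\sqrt{q/2}\ge\gamma\sqrt{kt}/2.$$
Thus, for all $\gamma$ and $t$,
$$\gamma\sqrt{\min\{\mathrm{fat}(\gamma),t\}}\le2\sqrt t\,r(t).\tag{8}$$

Alon et al. (1997) proved that $\log\mathcal N_n(\gamma)\le C'(1+\mathrm{fat}(c'\gamma))\log^2(2n/\gamma)$ for absolute constants $c',C'>0$. So for $\gamma_j>\tau$,
$$k_j\le C''\big(1+\mathrm{fat}(c''\gamma_j)\big)\log^2(n/\tau)$$
with absolute constants $c''>0$ and $C''\ge1$.

For $t=d$, the lemma follows from (8) and $\sqrt d\,r(d)\ge1$. If $\tau\ge C_1r(t)$ with $C_1\ge2/c''$, then $c''\gamma_j>2r(t)$, and (8) forces $\mathrm{fat}(c''\gamma_j)<t$. A second use of (8) gives $\gamma_j\sqrt{\mathrm{fat}(c''\gamma_j)}\le2\sqrt t\,r(t)/c''$, which proves the lemma in this case. ∎

### C.2 Choice of Parameters and Privacy

If $\tau\ge1$, the output does not depend on the data. Both risks are within $1$ of $\sup_va(\cdot,v)$, so the excess risk is at most $2\le2\tau$, as required.

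Assume from now on that $\tau<1$. Put $M=M_{n_0}(\tau)$. Let $\chi=1$ in the population mode and $\chi=0$ in the empirical mode.

We have $\tau\ge\alpha\ge1/n$, so $\log(n_0/\tau)\le2\log n$. In the population mode $\alpha\ge n^{-1/2}$, so $\tau<1$ forces $36K^3<n$. In both modes, therefore, $n_0\ge3$ and $n_0\ge n/(2K)$.

If $m<d$, then $m\ge N^2/(2d)$, so $\alpha_{\rm priv}\ge r(m)/\sqrt2$ and $\tau\ge C_1r(m)$. Lemma 4 thus always applies with $t=m$. In the population mode it also applies with $t=n$. Since $\nu=\sqrt{2K}\,n/N$, we obtain
$$\frac{M\nu\sqrt d}{n_0}\le4\sqrt2\,C_1K^{3/2}\alpha_{\rm priv}\log n,\qquad \frac{\chi M}{\sqrt{n_0}}\le2\sqrt{2K}\,C_1\,\chi\,r(n)\log n.$$
Adding these inequalities gives
$$M\big(\chi\sqrt{n_0}+\nu\sqrt d\big)\le\tau n_0.\tag{9}$$

As $\nu\ge1$, inequality (9) implies the hypothesis of Theorem 1 at sample size $n_0$. Given $w_{t-1}$, the point $\theta_t$ therefore has sensitivity at most $s_t$.

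Algorithm 1 is thus a post-processed adaptive composition of $K$ Gaussian mechanisms, each with noise-to-sensitivity ratio $\nu$. Such a composition is at least as private as one Gaussian mechanism with ratio $\nu/\sqrt K=\sqrt{2\log(2/\delta)}/\epsilon$ (Dong et al., 2022). That mechanism is $(\epsilon,\delta)$-DP (Dwork and Roth, 2014).

### C.3 Utility

In the empirical mode, put $\mathcal R=R_S$ and $u_t=\theta_t$. In the population mode, put $\mathcal R=R$ and $u_t=\mathbb E_t[\theta_t]$, where $\mathbb E_t$ conditions on everything before phase $t$. Let $u_0$ minimize $\mathcal R$.

**Distance to the iterates.** In the population mode, the Efron–Stein inequality gives $\mathbb E_t\|\theta_t-u_t\|^2\le n_0s_t^2$. Since projection is non-expansive, (9) gives in both modes
$$\mathbb E\|w_t-u_t\|^2\le s_t^2(\chi n_0+\nu^2d)\le(48\log n)^2\,\frac{\tau}{\lambda_t},\qquad t\ge1.\tag{10}$$

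**One phase.** We claim that
$$\mathcal R(u_t)\le\mathcal R(u_{t-1})+\frac{\lambda_t}2\|u_{t-1}-w_{t-1}\|^2+52\,\tau\log^2n+\chi\big(s_t+2r(n_0)\big).\tag{11}$$
In the empirical mode this is Theorem 1a).

In the population mode, fix $v$. The function $w\mapsto h_v(z)\ell(w;z)$ is $1$-Lipschitz, and $\theta_t$ has sensitivity at most $s_t$. Exchanging one record with an independent copy, as in Bousquet and Elisseeff (2002), gives $\mathbb E_tF(\theta_t,v)\le\mathbb E_tF_{S_t}(\theta_t,v)+s_t$. By Jensen's inequality,
$$F(u_t,v)\le\mathbb E_tF(\theta_t,v)\le\mathbb E_tR_{S_t}(\theta_t)+s_t.$$
The right side does not depend on $v$, so it also bounds $R(u_t)$.

Next, $u_{t-1}$ is determined before phase $t$. Symmetrization and contraction, with $|\ell|\le1$, give $\mathbb E_tR_{S_t}(u_{t-1})\le R(u_{t-1})+2r(n_0)$. Theorem 1a) with $u=u_{t-1}$ now yields (11).

**Summation.** The quadratic term in (11) is at most $\tau$ for $t=1$. For $t\ge2$, its expectation is at most $(48\log n)^2\tau$ by (10).

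In the population mode, $r(n_0)\le\sqrt{2K}\,r(n)\le\tau$. Also $1/\sqrt{n_0}\le M/\sqrt{n_0}\le\tau$ by (9), so
$$s_t\le\frac{48M\log n}{n_0\tau}\le48\,\tau\log n.$$
Summing (11) over $t$ gives $\mathbb E\mathcal R(u_K)-\min\mathcal R=O(K\tau\log^2n)$.

Finally, (10) and the choice of $K$ give
$$\mathbb E\big[\mathcal R(w_K)-\mathcal R(u_K)\big]\le48(\Lambda+1)\,2^{-K/2}\log n\le\frac{96\log n}n\le96\,\tau\log n.$$
The excess risk is therefore $O(K^{5/2}\alpha\log^3n)=O(\alpha\log^6(\Lambda n))$. ∎

## D Proof of Theorem 3

### D.1 A Grouped Fingerprinting Lemma

We adapt the fingerprinting argument of Bun et al. (2017) to grouped data. For $\mu=(\mu_1,\dots,\mu_b)\in([-1,1]^q)^b$, let $\mathcal D_\mu$ draw $j$ uniformly from $[b]$ and then draw $x\in\{\pm1\}^q$ with independent coordinates and mean $\mu_j$.

**Lemma 5.** *Let $\delta\le1/(24n)$, and let $\mu$ be uniformly distributed. Let $\hat\mu\in([-1,1]^q)^b$ be an $(\epsilon,\delta)$-DP estimator based on $n$ samples $(j_i,x_i)$ from $\mathcal D_\mu$. Then*
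$$\eta:=\mathbb E\,\frac1b\sum_{j=1}^b\|\hat\mu_j-\mu_j\|_\infty\ge\frac1{12}\min\Big\{1,\frac{b\sqrt q}{n\epsilon}\Big\}.$$

*Proof.* Let $Z_i=\langle\hat\mu_{j_i}-\mu_{j_i},\,x_i-\mu_{j_i}\rangle$. For a coordinate $(j,l)$, let $\varphi(y)=\mathbb E[\hat\mu_{jl}\mid\mu_{jl}=y]$. Differentiating the likelihood gives
$$(1-y^2)\varphi'(y)=\mathbb E\Big[(\hat\mu_{jl}-y)\sum_{i:\,j_i=j}(x_{il}-y)\ \Big|\ \mu_{jl}=y\Big].$$
By integration by parts, the average of the left side over $y\in[-1,1]$ equals
$$2\,\mathbb E[\mu_{jl}\hat\mu_{jl}]\ge\tfrac23-2\,\mathbb E|\hat\mu_{jl}-\mu_{jl}|.$$
Summing over coordinates gives $\sum_i\mathbb EZ_i\ge bq(\frac23-2\eta)$.

Define $Z_i'$ in the same way as $Z_i$, but compute $\hat\mu$ after replacing record $i$ by an independent copy. Given $\mu$, this estimator is independent of $(j_i,x_i)$. Hence $\mathbb EZ'_i=0$, and bounding the conditional variance gives $\mathbb E|Z_i'|\le\sqrt q\,\eta$.

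Both variables are bounded by $4q$ in absolute value. Integrating the privacy inequality over the tails of their positive and negative parts gives
$$\mathbb EZ_i\le(e^\epsilon-1)\,\mathbb E|Z_i'|+8q\delta\le2\epsilon\sqrt q\,\eta+8q\delta.$$
Since $8nq\delta\le bq/3$, we conclude that $\eta\,(2n\epsilon\sqrt q+2bq)\ge bq/3$. ∎

### D.2 The Privacy Terms

Every profile satisfies
$$r(k)\min\{1,\sqrt{k/t}\}\le r(t)\qquad\text{for all }k,t.\tag{12}$$

Let $1\le b\le d$ and $q=\lfloor d/b\rfloor\ge d/(2b)$. Let $\mathcal W=\frac1{2\sqrt d}[-1,1]^d$. Identify the first $bq$ coordinates of $2\sqrt d\,w$ with an estimate $\hat\mu\in([-1,1]^q)^b$.

A critic $v=(l_j,\sigma_j)_{j\in[b]}$ selects a coordinate $l_j\in[q]$ and a sign $\sigma_j$ in each group. For $\gamma\in(0,1]$, set
$$h_v(j,x)=\frac\gamma2(1+\sigma_jx_{l_j}),\qquad\ell\equiv1,\qquad a(w,v)=-\frac\gamma{2b}\sum_j\sigma_j\hat\mu_{jl_j}.$$
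Then (A1) holds with $\Lambda=\sqrt d$. Under $\mathcal D_\mu$,
$$R(w)-\min R=\frac\gamma{2b}\sum_j\|\hat\mu_j-\mu_j\|_\infty.$$
By Lemma 5, this problem is $\rho$-hard with
$$\rho=\frac\gamma{24}\min\Big\{1,\frac{\sqrt{db/2}}{n\epsilon}\Big\}.\tag{13}$$
There are $(2q)^b$ critics. By Massart's finite class lemma, their Rademacher complexity on $t$ points is at most $\frac\gamma2\min\{1,\sqrt{2b\log(2q)/t}\}$.

**Second term of Part a).** Take $b=m'$ and $\gamma=r(m')/\sqrt{\log(4d)}$. Then (A2) holds by (12). Since $dm'\le(n\epsilon)^2$, the bound follows from (13).

**Part b).** Take $\gamma=1$ and $b=\lfloor k/\log_2(2d)\rfloor$. The critics are binary and number at most $2^k$, so their VC dimension is at most $k$. Apply (13).

**Part c).** Let $x_1,\dots,x_k$ be $\gamma$-shattered with levels $y_1,\dots,y_k$, which necessarily lie in $[0,1]$. Use the same $\mathcal W$, now with $b=k$ and $q=1$. A record is $(x_j,\sigma)$, where $(j,\sigma)\sim\mathcal D_\mu$, and the critic reads only $x_j$. Set
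$$\ell(w;(x,\sigma))=\sigma,\qquad a(w,v)=\frac1k\sum_j\big(y_j-h_v(x_j)\big)\hat\mu_j.$$
Then (A1) holds with $\Lambda=2\sqrt d$, and
$$F(w,v)=\frac1k\sum_jy_j\mu_j+\frac1k\sum_j\big(h_v(x_j)-y_j\big)(\mu_j-\hat\mu_j).$$
The second sum vanishes at $\hat\mu=\mu$. By shattering, $R(w)-\min R\ge\frac\gamma k\sum_j|\mu_j-\hat\mu_j|$. Lemma 5 gives the claim.

### D.3 The Statistical Term

It remains to prove the first term of Part a), which holds without privacy. We use the following result of Valiant and Valiant (2011); see also Jiao et al. (2018). There is an absolute constant $c_1>0$ such that estimating the total variation distance between an unknown distribution on $[k]$ and the uniform distribution, with worst-case expected error below $c_1$, requires $\Omega(k/\log k)$ samples.

Take $k=\lceil C_2n\log n\rceil$, with the absolute constant $C_2\ge1$ large enough that $n$ samples do not suffice. Put $\gamma=r(k)\ge r(n)\sqrt{n/k}$.

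Let $\mathcal W$ be the centered ball of radius $1/2$, and write $w^{(1)}$ for the first coordinate of $w$. Let $\mathcal Z=[k]$ and $\ell\equiv1$. The critics are the sets $A\subset[k]$ and one further element $\bot$, with
$$h_A=\gamma\mathbb 1_A,\quad a(w,A)=\gamma\big(w^{(1)}-|A|/k\big),\qquad h_\bot=0,\quad a(w,\bot)=-\gamma w^{(1)}.$$
Their Rademacher complexity on $t$ points is at most $\gamma\min\{1,\sqrt{k/t}\}$, so (A2) holds by (12).

Let $D$ be the total variation distance between $\mathcal D$ and the uniform distribution. Then $R(w)=\gamma\max\{w^{(1)}+D,\,-w^{(1)}\}$, and hence
$$R(w)-\min R=\gamma\,\big|w^{(1)}+D/2\big|.$$
Since $-2w^{(1)}$ is an estimator of $D$, the expected excess risk is at least $c_1\gamma/2=\Omega\big(r(n)/\sqrt{\log n}\big)$ for some $\mathcal D$.

Choosing the harder of this problem and the one in Appendix D.2 proves Part a). ∎
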